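\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{url}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\def\tp{\mathrm{T}}

\begin{document}

\title{Stability Analysis of ESO-Based Data-Driven Learning: A Matrix Factorization Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Meng's theorem on data-driven learning with an extended state observer (ESO), for an unknown linear plant subject to bounded iteration-varying uncertainty. The closed-loop matrix has the form $I+ST$, and the matrix assumed stable in the theorem is $I+TS$. That assumption alone therefore gives robust $k$-stability. With the prescribed compensation gain, one shift of the state gives robust $k$-superstability. The theorem also declares two auxiliary spectral conditions necessary. They do hold if the assumption covers a class of plants containing the design model. For a single plant their necessity is false, as two scalar examples show.
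\end{abstract}

\begin{IEEEkeywords}
Data-driven learning, extended state observer, iterative learning control, matrix factorization, robust stability.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}

\IEEEPARstart{L}{earning} control corrects the input of a repeated task with the errors recorded in earlier trials \cite{bta}. A convergent proportional law removes disturbances that repeat, but leaves an error governed by their first difference from trial to trial. An extended state observer (ESO) \cite{han} can estimate this difference so that it may be compensated.

Meng \cite{meng} showed that such compensation tolerates an unknown plant. Under spectral radius conditions and a particular choice of gain, the tracking error is governed by the \emph{second} difference of the disturbance. This is Theorem 7 of \cite{meng}, where the observer uses an artificial model. Up to notation it is also Theorem 6, where the observer uses a nominal model. Related later work includes \cite{meng23} and \cite{wms}; the latter obtains a second-difference bound with a model built from test data. We have not had access to the full texts of these two articles, so our comparison and correction refer to \cite{meng}.

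The proof in \cite{meng} passes through the control input. Its Lemma 7 changes input coordinates, removes the directions that are never updated, derives a joint recursion for the remaining input and the observer, and estimates the first two differences of the input. Those estimates are inserted into a second system, which describes the tracking and observation errors and needs two more spectral conditions. We work directly with the closed loop, and obtain the following.
\begin{enumerate}
\item Two matrix identities yield both stability conclusions from the theorem's standing spectral hypothesis, together with its gain choice for the second-difference bound. No input decomposition, input estimate, or observation error system is used.
\item The linear matrix inequality (LMI) test for that hypothesis is proved by evaluating a quadratic form at one vector.
\item The two auxiliary conditions hold whenever the hypothesis is imposed on a class of plants containing the design model. If it is imposed only on the actual plant, the ``only if'' assertions of \cite[Theorems 6 and 7]{meng} fail.
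\end{enumerate}

The tools are classical. Our shift of the state is the steady-state subtraction of linear regulator theory \cite{francis}. That it survives model errors is an instance of the internal model principle \cite{fw}, familiar from offset-free control \cite{pr}. Referring the disturbance to the input channel is the equivalent-input-disturbance idea \cite{she}. Closest to our shift is \cite[Section III-A]{bsn}, where the estimate of a continuous-time, single-input ESO is rescaled by the ratio of the true and assumed input gains. The LMI argument is the easy direction of the S-procedure \cite{boyd}. What we add is the factorization that makes these tools apply directly under the hypothesis of \cite{meng}, and the counterexamples.

Section \ref{sec2} states the problem, Section \ref{sec3} contains the proof, Section \ref{sec4} gives the counterexamples, and Section \ref{sec5} concludes.

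{\it Notations:} We write $\Delta f_k=f_{k+1}-f_k$ for $k\in\mathbb{Z}_+=\{0,1,\dots\}$. The Euclidean norm and its induced matrix norm are $\|\cdot\|$, the spectral radius is $\rho(\cdot)$, and $(\star)$ marks a block determined by symmetry.

\section{Problem Statement}\label{sec2}

\subsection{Plant and Learning Law}

The plant and its tracking error for a target $Y_d\in\mathbb{R}^p$ are
\begin{equation}\label{plant}
Y_k=PU_k+N_k,\qquad E_k=Y_d-Y_k,\qquad k\in\mathbb{Z}_+
\end{equation}
where $P\in\mathbb{R}^{p\times m}$ and the bounded sequence $N_k\in\mathbb{R}^p$ are unknown. The designer chooses a model $P_0\in\mathbb{R}^{p\times m}$, nominal or artificial, and gains $K\in\mathbb{R}^{m\times p}$, $H\in\mathbb{R}^{p\times p}$, and $L\in\mathbb{R}^{2p\times p}$. With blocks of size $p\times p$, put
\[
A=\begin{bmatrix}I&I\\0&I\end{bmatrix},\qquad
C=\begin{bmatrix}I&0\end{bmatrix},\qquad
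F=\begin{bmatrix}0&I\end{bmatrix}.
\]
The updating law and the ESO of \cite{meng} are
\begin{align}
\Delta U_k&=K\big(E_k+HF\widehat X_k\big)\label{law}\\
\widehat X_{k+1}&=(A-LC)\widehat X_k-C^{\tp}P_0\Delta U_k+LE_k.\label{eso}
\end{align}
Differencing (\ref{plant}) gives
\begin{equation}\label{err}
\Delta E_k=-P\Delta U_k-\Delta N_k=-P_0\Delta U_k+\mathbb{D}_k
\end{equation}
where $\mathbb{D}_k=-\Delta N_k-(P-P_0)\Delta U_k$ is the total disturbance. Its estimate is $\widehat{\mathbb{D}}_k=F\widehat X_k$.

Our $A$, $C$, $H$, and $L$ carry overbars in \cite{meng}. In the model-free Theorem 7 there, our $P$ and $P_0$ are called $P_\delta$ and $\widetilde P_0$.

\subsection{Robust Tracking Problem}

Let $\beta_{\Delta^iN}=\sup_k\|\Delta^iN_k\|$ and $\beta^{ess}_{\Delta^iN}=\limsup_{k\to\infty}\|\Delta^iN_k\|$.

\begin{defi}[\cite{meng}]\label{def1}
Suppose there are class $\mathcal{K}_\infty$ functions $\chi_1,\chi_2$ and a class $\mathcal{KL}$ function $\zeta$ such that all solutions of (\ref{plant})--(\ref{eso}) with bounded $N_k$ satisfy
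\[
\|E_k\|\le\chi_1\big(\beta_{\Delta^iN}\big)+\zeta(\beta_0,k)\quad\forall k\in\mathbb{Z}_+,\qquad
\limsup_{k\to\infty}\|E_k\|\le\chi_2\big(\beta^{ess}_{\Delta^iN}\big)
\]
with a finite $\beta_0$ determined by the initial data. The closed loop is then called \emph{robustly $k$-stable} if $i=1$, and \emph{robustly $k$-superstable} if $i=2$.
\end{defi}

As in \cite{meng}, the functions may depend on the plant. The initial data include $\Delta N_0$, which enters there through the initial observation error.

The standing hypothesis of \cite[Theorems 6 and 7]{meng} is
\begin{equation}\label{hyp}
\rho\big(M(P)\big)<1,\qquad
M(P)=\begin{bmatrix}I-PK&HF\\L(P_0-P)K&A-LC\end{bmatrix}.
\end{equation}
Under it, those theorems assert that robust $k$-stability is equivalent to
\begin{equation}\label{aux}
\rho(A-LC)<1\quad\text{and}\quad\rho(I-P_0K)<1.
\end{equation}
They assert the same for robust $k$-superstability when
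\begin{equation}\label{gain}
H=(P_0K)^{-1}
\end{equation}
and in that case they also bound the tracking error asymptotically by the error $\mathbb{D}_k-\widehat{\mathbb{D}}_k$.

Finally, they give a test of (\ref{hyp}) for plants of the form
\begin{equation}\label{class}
P=P_0+\Phi_1\Sigma\Phi_2,\qquad\Sigma^{\tp}\Sigma\le I
\end{equation}
with known $\Phi_1$ and $\Phi_2$. With its blocks grouped, the test asks for a matrix $Q>0$ and a scalar $\tau>0$ such that
\begin{equation}\label{lmi}
\begin{bmatrix}
-Q&(\star)&(\star)&(\star)\\
QM(P_0)&-Q&(\star)&(\star)\\
\tau W&0&-\tau I&(\star)\\
0&V^{\tp}Q&0&-\tau I
\end{bmatrix}<0,\qquad
V=-\begin{bmatrix}I\\L\end{bmatrix}\Phi_1,\quad
W=\begin{bmatrix}\Phi_2K&0\end{bmatrix}.
\end{equation}

\section{Robust and Model-Free Analysis}\label{sec3}

The only estimate we need is the usual one for a stable linear recursion.

\begin{lem}\label{lem1}
Let $z_{k+1}=Gz_k+\Gamma w_k$ with $\rho(G)<1$ and $w_k$ bounded. There are $c>0$ and $\lambda\in(0,1)$, depending only on $G$ and $\Gamma$, such that
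\[
\|z_k\|\le c\lambda^k\|z_0\|+c\sup_{i}\|w_i\|,\qquad
\limsup_{k\to\infty}\|z_k\|\le c\limsup_{k\to\infty}\|w_k\|.
\]
\end{lem}

\begin{IEEEproof}
Fix $\lambda\in(\rho(G),1)$, so that $\|G^k\|=O(\lambda^k)$. Iterating from index $j$ and summing a geometric series gives $\|z_k\|\le c\lambda^{k-j}\|z_j\|+c\sup_{i\ge j}\|w_i\|$ for $k\ge j$. Take $j=0$ for the first bound. For the second, let $k\to\infty$ and then $j\to\infty$.
\end{IEEEproof}

The next theorem contains every assertion of \cite[Theorems 6 and 7]{meng} except necessity for a single plant, which is disproved in Section \ref{sec4}.

\begin{thm}\label{thm1}
For the closed loop (\ref{plant})--(\ref{eso}), the following hold.
\begin{enumerate}
\item Under (\ref{hyp}), it is robustly $k$-stable.
\item Under (\ref{hyp}) and (\ref{gain}), it is robustly $k$-superstable. If also $\rho(I-P_0K)<1$, then for some constant $c>0$,
\begin{equation}\label{obs}
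\limsup_{k\to\infty}\|E_k\|\le c\limsup_{k\to\infty}\big\|\mathbb{D}_k-\widehat{\mathbb{D}}_k\big\|.
\end{equation}
\item If (\ref{lmi}) holds for some $Q>0$ and $\tau>0$, then (\ref{hyp}) holds for every plant (\ref{class}).
\item If (\ref{hyp}) holds throughout a class of plants containing $P_0$, such as (\ref{class}) or a ball $\|P-P_0\|\le\beta_\delta$, then (\ref{aux}) holds. On such a class, (\ref{aux}) is thus equivalent to robust $k$-stability and, given (\ref{gain}), to robust $k$-superstability.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
1): Set
\[
x_k=\begin{bmatrix}E_k\\\widehat X_k\end{bmatrix},\quad
B=\begin{bmatrix}I\\0\end{bmatrix},\quad
S=\begin{bmatrix}-PK&0\\-C^{\tp}P_0K&I\end{bmatrix},\quad
T=\begin{bmatrix}I&HF\\L&A-LC-I\end{bmatrix}
\]
where $S$ and $T$ are $3p\times3p$. Equations (\ref{law})--(\ref{err}) read
\begin{equation}\label{loop}
\Delta x_k=STx_k-B\Delta N_k.
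\end{equation}
Since $FC^{\tp}=0$ and $(A-LC-I)C^{\tp}=-L$, the product in the other order is
\begin{equation}\label{swap}
TS=\begin{bmatrix}-PK&HF\\L(P_0-P)K&A-LC-I\end{bmatrix}=M(P)-I.
\end{equation}
The matrices $ST$ and $TS$ have the same eigenvalues, so $\rho(I+ST)=\rho(M(P))<1$. Lemma \ref{lem1}, applied to (\ref{loop}), gives robust $k$-stability with $\beta_0=\|x_0\|$.

2): By (\ref{hyp}) and (\ref{swap}), $TS$ is nonsingular. Hence so are $S$ and its diagonal block $PK$. From $FF^{\tp}=I$, $(A-LC-I)F^{\tp}=C^{\tp}$, and (\ref{gain}), we get
\begin{equation}\label{match}
ST\begin{bmatrix}0\\F^{\tp}\end{bmatrix}
=S\begin{bmatrix}H\\C^{\tp}\end{bmatrix}
=\begin{bmatrix}-PKH\\C^{\tp}(I-P_0KH)\end{bmatrix}
=-BPKH.
\end{equation}
Define
\[
R=\begin{bmatrix}0\\F^{\tp}\end{bmatrix}(PKH)^{-1},\qquad z_k=x_k+R\Delta N_k.
\]
Then $STR=-B$, so (\ref{loop}) says that $\Delta x_k=STz_k$. Therefore
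\[
z_{k+1}=(I+ST)z_k+R\Delta^2N_k.
\]
The first block of $z_k$ is still $E_k$, and Lemma \ref{lem1} gives robust $k$-superstability with $\beta_0=\|z_0\|$.

For (\ref{obs}), substitute (\ref{law}) and (\ref{gain}) into (\ref{err}):
\[
E_{k+1}=(I-P_0K)E_k+\big(\mathbb{D}_k-\widehat{\mathbb{D}}_k\big).
\]
The forcing term is bounded because $x_k$ and $N_k$ are, so Lemma \ref{lem1} applies.

3): For a plant (\ref{class}), write $M=M(P)=M(P_0)+V\Sigma W$. Given $\xi\ne0$, evaluate the quadratic form of (\ref{lmi}) at the vector with blocks $\xi$, $M\xi$, $W\xi$, $\Sigma W\xi$. This gives
\[
(M\xi)^{\tp}Q(M\xi)-\xi^{\tp}Q\xi+\tau\big(\|W\xi\|^2-\|\Sigma W\xi\|^2\big)<0.
\]
The term multiplied by $\tau$ is nonnegative. Thus $M$ strictly contracts the norm $(\xi^{\tp}Q\xi)^{1/2}$, and $\rho(M)<1$.

4): The matrix $M(P_0)$ is block triangular with diagonal blocks $I-P_0K$ and $A-LC$, so (\ref{hyp}) at $P=P_0$ is exactly (\ref{aux}). By 1) and 2), both sides of each stated equivalence are then true.
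\end{IEEEproof}

\begin{rem}\label{rem1}
Identity (\ref{match}) explains the gain (\ref{gain}). It makes $\widehat{\mathbb{D}}_k$ enter (\ref{loop}) through the same channel as $\Delta N_k$, whatever the plant is. The unknown matrix $R$ is used only in the analysis. Robust $k$-stability under a condition equivalent to $\rho(I+ST)<1$ already appears in \cite[Theorem 5]{meng}, where that condition is treated separately from (\ref{hyp}). By (\ref{swap}), the two coincide.
\end{rem}

\begin{rem}\label{rem2}
Boundedness of the input, the starting point of the proof in \cite{meng}, now follows afterwards from (\ref{hyp}) alone. By (\ref{law}), $U_k-U_0$ lies in the range of $K$. Since $PK$ is nonsingular under (\ref{hyp}), equation (\ref{plant}) gives
\[
U_k=U_0+K(PK)^{-1}(E_0-E_k+N_0-N_k)
\]
which is bounded by part 1).
\end{rem}

\section{Counterexamples to Necessity for a Single Plant}\label{sec4}

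The necessity argument in \cite{meng} reads (\ref{aux}) off a block-triangular system driven in part by $\Delta U_k$ and $\Delta^2U_k$. These signals depend on the state, so for $P\ne P_0$ the triangular matrix need not be stable. In both examples below, $p=m=1$, $K=1$, and $H=1/P_0$, so (\ref{gain}) holds.

\subsection{Unstable Observer Matrix}

For $P=3$, $P_0=1/3$, and $L=[0~~1/3]^{\tp}$,
\[
M(P)=\begin{bmatrix}-2&0&3\\0&1&1\\-8/9&-1/3&1\end{bmatrix},\qquad
\det\big(sI-M(P)\big)=s^3.
\]
Thus (\ref{hyp}) holds. However, $\det(A-LC)=4/3$, so $\rho(A-LC)>1$.

\subsection{Unstable Nominal Feedback Matrix}

For $P=1$, $P_0=6$, and $L=[1~~1/2]^{\tp}$,
\[
M(P)=\begin{bmatrix}0&0&1/6\\5&0&1\\5/2&-1/2&1\end{bmatrix},\qquad
\det\big(sI-M(P)\big)=\Big(s+\frac12\Big)\Big(s^2-\frac32s+\frac56\Big).
\]
The quadratic factor has nonreal roots of modulus $\sqrt{5/6}$, so (\ref{hyp}) holds. However, $\rho(I-P_0K)=5$.

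By Theorem \ref{thm1}, both loops are robustly $k$-stable and robustly $k$-superstable. Hence neither condition in (\ref{aux}) is necessary for a single plant, and the requirement in part 4) that the class contain $P_0$ cannot be omitted.

\section{Conclusions}\label{sec5}

For the linear plant (\ref{plant}) with bounded uncertainty, hypothesis (\ref{hyp}) is exactly stability of the closed-loop matrix, as one sees by exchanging two factors. With the gain (\ref{gain}), a shift of the disturbance estimate replaces the forcing $\Delta N_k$ by $\Delta^2N_k$ and leaves the tracking error unchanged. These two facts give the stability guarantees of \cite{meng} for nominal and artificial models alike. The auxiliary conditions (\ref{aux}) say only that the same controller also stabilizes the model $P_0$.

\end{document}
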